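# Where Two Layers Stop: Exact Layer Counts for Dyck Languages in RASP

Claude

*Autonomous unpublished manuscript*

## Abstract

How many attention layers does it take to check that brackets match? Weiss, Goldberg and Yahav showed that four layers of RASP suffice for every Dyck-$k$ language, or three if RASP is extended with the operator `select_best`. We determine the exact number, at logarithmic precision, for every $k$ and every bound on nesting depth. Three layers with one head each always suffice, without the extension. With at least two bracket types, two layers suffice exactly up to nesting depth 3 in pure RASP, and exactly up to depth 4 with `select_best`. The lower bound is unconditional. It extends to two-layer softmax encoders that tolerate rounding, with bidirectional attention, arbitrary positional encodings and arbitrary feed-forward maps. If the first-layer keys have rank $\Delta$, the product of heads, width and precision must be $n^{\Omega(1/\Delta)}$ on inputs of length $n$.

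## 1 Introduction

We determine the *exact number of layers* that a RASP program needs to recognize a Dyck language. RASP (Weiss et al., 2021) describes transformer encoders through three kinds of operation: `select` builds an attention pattern from comparisons, `aggregate` averages over that pattern, and elementwise maps stand for feed-forward sublayers. The main expressivity result of that paper is that Dyck-$k$ takes a fixed number of layers and heads, for every $k$. Its program uses four layers with up to two heads each, or three layers with the added operator `select_best`. Whether fewer layers could work is examined there only by training.

Other constructions are known. Yao et al. (2021) generate Dyck-$k$ with two layers, and recognize its depth-$D$ fragment with $D+1$ hard-attention layers. Hayakawa and Sato (2024) recognize Dyck-$k$ with five causal layers and no positional encoding.

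Lower bounds are scarcer. Hahn (2020) rules out unique hard attention, which cannot count. For encoders that can average, with logarithmic precision and arbitrary positional encodings, the best bound for Dyck languages that we know of concerns *one* layer (Bhattamishra et al., 2024). The multi-layer bounds of Chen et al. (2024) require causal masking and concern function composition. The depth hierarchy of Yang et al. (2025) concerns fixed-precision transformers. Neither covers a two-layer RASP program, which can look in both directions and compute arbitrary functions of the position.

We remove `select_best` from the three-layer construction and prove that three layers are optimal. The lower bound already holds for a regular language, Dyck-2 with nesting depth at most 5, and it holds for softmax encoders at any temperature. The depth 5 cannot be lowered. For pure RASP the corresponding depth is 4, so `select_best` saves a layer for exactly one bound on the nesting depth.

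Section 2 explains the ideas, Section 3 defines the model, and Section 4 states the theorems. Complete proofs are in the appendices.

## 2 Overview

Write Dyck-$(k,D)$ for the well-nested words over $k$ bracket types with nesting depth at most $D$, where $1\le D\le\infty$. Dyck-$k$ is the case $D=\infty$. A prefix is *legal* if it extends to a word of the language. Its *height* is its number of openers minus its number of closers. The PTF task of Weiss et al. labels each prefix as a word of the language (`T`), legal but unfinished (`P`), or illegal (`F`).

**Example: matching without finding the match.** The four-layer program locates the partner of each closer. This can be avoided. The *level* of an opener is the height after it, and the level of a closer is the height before it. Give brackets of type $\tau\in\{1,\dots,k\}$ the value $+\tau$ if they open and $-\tau$ if they close. Completed pairs cancel, so a closer is correct exactly when the values at its level, up to and including its own, sum to zero. A related cancellation appears in the balance condition of Wen et al. (2023).

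```
prevs   = select(indices, indices, <=);
height  = (indices+1) * aggregate(prevs, sign);              # layer 1
level   = height + indicator(closes);
residue = aggregate(prevs and select(level, level, ==),
                    sign * type);                            # layer 2
bad     = (closes and residue != 0) or height > D;
failed  = aggregate(prevs, indicator(bad)) > 0;              # layer 3
out     = "F" if failed else ("T" if height == 0 else "P");
```

*Figure 1: Pure RASP for Dyck-$(k,D)$-PTF. Here `sign` is $+1$ on openers and $-1$ on closers, and `closes` marks the closers.*

**Example: a bit whose meaning depends on context.** The lower bound uses three ten-token templates, each with holes at positions 4 and 7. Bit 0 fills the holes with `(` and `)`, in that order. Bit 1 fills them with `)` and `(`. Spaces are only for readability, and stacks are written with the top on the right.

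| Template | Word | Effect with bit 0 | Effect with bit 1 |
|---|---|---|---|
| idle | `)( (□ )( □( ))` | `((` → `((` | `((` → `((` |
| push | `)) (□ [( □( )(` | `((` → `(([(` | `((` → `[(((` |
| pop | `)( )□ )] □) ((` | `(([(` → `((` | `[(((` → `((` |

A pop after a push produces a mismatch exactly when their bits differ. In all these runs the height stays in $[0,4]$.

Flipping the bit changes the same two tokens in all three templates. It therefore changes each first-layer attention sum by an amount that *does not depend on the template*. So we can first find a group of flips whose effects nearly cancel, and afterwards decide that one of them matters and that the others are idle.

**Splitting the first layer.** We use such groups to embed an equality test between bit strings $a$ and $b$ into a bracket word. When the keys have low rank, a geometric argument gives groups for $a$ that only a small set $Q$ of positions can notice. Since $Q$ is small, the pigeonhole principle gives groups for $b$ that no position of $Q$ can notice. After one layer, no position knows about both strings, and a single further layer cannot compare them.

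The last step follows the communication arguments of Sanford et al. (2023) and Bhattamishra et al. (2024). Fixing the messages sent to a few positions by pigeonhole is a step of Chen et al. (2024), who obtain those positions from the causal mask. We obtain them from the hyperplane cuttings of Clarkson (1987). Approximating softmax by polynomials on a window of scores comes from fast attention algorithms (Alman and Song, 2023; Gupta et al., 2025). Chaining many tests in one Dyck word follows Magniez et al. (2010).

## 3 The Model

Our lower bounds use a model that contains both RASP and softmax attention. Fix the input length $n$; everything below may depend on it. Logarithms are to base 2.

**States and heads.** On input $x$, position $i$ starts in state $s_i=(i,x_i)$. Each layer has $H\ge1$ heads. A head consists of

- real functions $A_0,\dots,A_m$ of a pair of states, where $m\ge1$;
- a function $\chi:\{-,0,+\}^m\to\{0,1\}$;
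- value functions $v_1,\dots,v_m$ from states to $[-1,1]$.

Put $v_0\equiv1$. The weights of the head, and its sums at position $i$, are
$$\omega(s,s')=\chi\big(\operatorname{sgn}A_1(s,s'),\dots,\operatorname{sgn}A_m(s,s')\big)\,e^{A_0(s,s')},\qquad S_r=\sum_{j=1}^n\omega(s_i,s_j)\,v_r(s_j).$$
The output is $(S_1,\dots,S_m)/S_0$, or zero if $S_0=0$. Thus $\chi$ is a selector or mask, and $A_0$ is a score, which may be arbitrarily large. Feed-forward maps and positional encodings are absorbed into these functions.

**Precision.** Let $p\ge 1$ be an integer. After each layer, every position appends its $H$ outputs to its state, with each coordinate perturbed by at most $2^{-p}$. The answer is any function of the final state of position $n$. This *encoder* is correct on an input if it answers correctly under all such perturbations. We set
$$L=p+\lceil\log n\rceil,\qquad W=H(m+1)L,$$
and call $W$ the *bandwidth*.

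**The first layer.** The encoder has *key rank* at most $\Delta$, where $\Delta\ge1$, if there is a map $\varphi$ from initial states to $\mathbb R^\Delta$ with the following property: for each first-layer head and each $s$, every $A_r(s,s')$ is an affine function of $\varphi(s')$. The map $\varphi$ is arbitrary.

The first layer is *uniform* if $A_0\equiv0$ in all its heads. It is *causal* if no position gives positive weight to a later one. We place no such restrictions on the second layer.

### 3.1 Relation to RASP and to a transformer

**RASP programs.** Selectors are Boolean combinations of comparisons between a key sequence and a query sequence. The number of layers is the length of the longest chain of dependent aggregations. In the extended language, an aggregation may also use `select_best`, which keeps only the positions of a selector that maximize a product of a key and a query.

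A program is *log-precision* if the values it aggregates are integers of magnitude $n^{O(1)}$. Tokens and $O(\log n)$-bit fixed-point numbers can be coded this way. Some such condition is necessary, since otherwise a single average could encode the whole input.

A log-precision program is an encoder with the same number of layers, with constant $H,m,\Delta$, and with $p=O(\log n)$. To see this, let the $A_r$ be differences of keys and queries, let $\varphi$ list the first-layer keys, and scale the values into $[-1,1]$. Before scaling, each average is a fraction with denominator at most $n$, so it can be recovered exactly from a perturbed copy. A constant value coordinate detects empty selections.

Pure RASP gives a uniform first layer. For `select_best`, let $A_0$ be a large multiple of the score. There are finitely many inputs of length $n$, so some multiple makes the approximation error small enough for exact recovery.

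**Softmax transformers.** Take $A_0$ to be the query-key inner product, and let $\varphi$ list the first-layer keys, together with the position if there is a mask. A fixed architecture then has constant key rank, whatever its positional encodings. The model covers every implementation that stays correct whether its attention outputs are rounded up or down: round the perturbed output to the nearest grid point, at a cost of two more bits in $p$.

## 4 Layer Counts

**The exact counts.** Our first theorem covers all Dyck languages.

**Theorem 1.** *The least number of layers in a log-precision RASP program that recognizes Dyck-$(k,D)$ at all lengths is given by the table below. The same counts hold for the PTF task. Every entry 3 is attained in pure RASP with one head per layer.*

| Bracket types | Nesting bound | Pure RASP | With `select_best` |
|---|---|---|---|
| $k=1$ | $D=1$ | 1 | 1 |
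| $k=1$ | $2\le D\le\infty$ | 2 | 2 |
| $k\ge2$ | $1\le D\le3$ | 2 | 2 |
| $k\ge2$ | $D=4$ | **3** | **2** |
| $k\ge2$ | $5\le D\le\infty$ | **3** | **3** |

The programs are in Appendix A.

**Why two layers fail.** The lower bounds of 3 come from our main result.

**Theorem 2.** *There is an absolute constant $n_0$ such that the following holds for all even $n\ge n_0$. Suppose a two-layer encoder of bandwidth $W$ and key rank at most $\Delta$ decides membership in Dyck-2 on all words of length $n$ whose heights stay in $[0,5]$. Then*
$$W>n^{1/(72\Delta)}.$$
*If the first layer is uniform, the same bound follows from correctness on words whose heights stay in $[0,4]$.*

With a causal mask and unbounded nesting, the key rank becomes irrelevant.

**Theorem 3.** *A two-layer encoder with a causal first layer that recognizes Dyck-2 at an even length $n$ satisfies $HW^2=\Omega(n)$.*

The proofs are in Appendix B.

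## 5 Implications and Insights

**Real-valued transformers.** Fix a two-layer softmax architecture with ReLU feed-forward sublayers and, optionally, layer normalization with a fixed positive stabilizer. Let its parameters and positional encodings depend on $n$, with magnitude $n^{O(1)}$. Suppose that in exact arithmetic its final logit classifies Dyck-$(2,5)$ at length $n$ with margin $\gamma\le1$.

All activations are polynomially bounded, and every operation has a polynomial Lipschitz constant on that range. The network is therefore an encoder with $p=O(\log n+\log(1/\gamma))$. For large even $n$, Theorem 2 gives $\gamma\le\exp(-n^c)$, where $c>0$ depends only on the architecture.

**Wide models.** Suppose the positional encodings span $d$ dimensions and the first-layer keys are affine in the input embedding. On four tokens, $\Delta\le d+5$, however many heads and hidden dimensions the model has. A constant $d$ thus forces polynomial bandwidth. Conversely, any two-layer solution of polylogarithmic bandwidth needs key rank $\Omega(\log n/\log\log n)$.

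**Generation and recognition.** Two layers can predict the legal next brackets (Yao et al., 2021). Theorem 2 shows that collecting these local verdicts into one answer can require a further layer, even at depth 5.

**Scope.** Our bounds are worst-case, so they are consistent with the high average accuracy of trained two-layer models reported by Weiss et al. They do not cover networks that rely on exact real arithmetic or on one particular rounding rule. Theorem 2 gives nothing once $\Delta$ reaches $\log n$, and we leave that regime open for bidirectional attention.

## 6 Conclusions

Pure RASP recognizes every Dyck language with three single-head layers. With two or more bracket types, the third layer becomes necessary at nesting depth 4, and `select_best` postpones this only to depth 5. The same obstruction applies to bidirectional softmax encoders of bounded key rank, under any positional encoding.

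## References

- J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.
- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
- S. Bhattamishra, M. Hahn, P. Blunsom and V. Kanade. Separations in the representational capabilities of transformers and recurrent architectures. arXiv:2406.09347, 2024.
- L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- K. Clarkson. New applications of random sampling in computational geometry. Discrete & Computational Geometry 2, 1987.
- S. Gupta, B. Huang, B. Saha, Y. Xu and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840, 2025.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. TACL 8, 2020.
- D. Hayakawa and I. Sato. Theoretical analysis of hierarchical language recognition and generation by transformers without positional encoding. arXiv:2410.12413, 2024.
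- F. Magniez, C. Mathieu and A. Nayak. Recognizing well-parenthesized expressions in the streaming model. STOC, 2010.
- C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. arXiv:2306.02896, 2023.
- N. Sauer. On the density of families of sets. Journal of Combinatorial Theory A 13, 1972.
- G. Weiss, Y. Goldberg and E. Yahav. Thinking like transformers. ICML, 2021.
- K. Wen, Y. Li, B. Liu and A. Risteski. Transformers are uninterpretable with myopic methods: a case study with bounded Dyck grammars. arXiv:2312.01429, 2023.
- A. Yang, M. Cadilhac and D. Chiang. Knee-deep in C-RASP: a transformer depth hierarchy. NeurIPS, 2025.
- S. Yao, B. Peng, C. Papadimitriou and K. Narasimhan. Self-attention networks can process bounded hierarchical languages. arXiv:2105.11115, 2021.

# Appendices

Appendix A proves the upper bounds of Theorem 1. Appendix B proves Theorems 2 and 3 and the lower bounds of Theorem 1.

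## A RASP Programs

Each program flags some positions, and its last layer tests whether a prefix contains a flag. Unflagged prefixes get `T` or `P` according to their height. It suffices to show that *if the prefix before position $i$ is legal, then $i$ is flagged exactly when it makes the prefix illegal.* We assume this legality below. Openers are handled by flagging heights above $D$, so it remains to treat closers.

**Three layers.** Consider Figure 1 at a closer of type $\tau$ and level $\lambda$. The stack before it has $\lambda$ entries. The two brackets of a completed pair have the same level and opposite values. If $\lambda\ge1$, the earlier values at level $\lambda$ therefore sum to the type on top of the stack. If $\lambda=0$, there are no earlier tokens at that level and the sum is 0. Adding $-\tau$ gives zero exactly when the closer is legal. The variable `residue` is this total divided by a positive count.

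**Two layers for $D\le3$.** The height after $i$ tokens has the parity of $i$. The parity of a token's level is thus an elementwise function of its index and the token itself. The first layer computes three things:

- the height;
- the previous token;
- the `residue` of Figure 1, with equality of levels replaced by equality of their parities.

At a closer of level 1 or 2, the top of the stack is the only entry with the same parity, and at level 0 the stack is empty. The residue test is therefore correct at these levels. At a closer of level 3, the previous token must be an opener, since otherwise the height would have been 4. We compare their types directly.

**Two layers for $D=4$, with `select_best`.** Closers of level at most 2 are treated as above. In the first layer, each closer also retrieves the last earlier opener whose level has the same parity as its own. For a closer of level $\lambda\in\{3,4\}$, any opener after the one on top of the stack has a level in $(\lambda,4]$, hence the opposite parity. The retrieved opener is thus the top of the stack, and we compare types.

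**One bracket type.** Compute heights in the first layer and flag those outside $[0,D]$, as in the Dyck-1 program of Weiss et al. If $D=1$, legal prefixes alternate `(` and `)`. The flags, and the heights of legal prefixes, are then elementwise, and one layer suffices. ∎

## B Lower Bounds

All implied constants are absolute, except where a fixed program is under discussion.

### B.1 The last layer

We use the following calculation twice. Suppose $Z,Z'\ge z>0$ and $|N'|\le Z'$, and that $|N-N'|$ and $|Z-Z'|$ are at most $\eta z$. Then
$$\left|\frac NZ-\frac{N'}{Z'}\right|=\left|\frac{N-N'}{Z}+\frac{N'}{Z'}\cdot\frac{Z'-Z}{Z}\right|\le2\eta.\tag{1}$$

A family of inputs $x(a,b)$, indexed by $a,b\in\{0,1\}^\ell$, is *fooling* if every $x(a,a)$ is in the language and, for $a\ne b$, at least one of $x(a,b)$ and $x(b,a)$ is not.

**Lemma 4.** *Let an encoder be correct on a fooling family, and let $Q$ be a set of positions. Suppose the perturbations can be chosen so that the states entering the last layer lie in a fixed set of size $2^{O(W)}$, those in $Q$ depend only on $a$, and the others depend only on $b$. Then $\ell=O(HW)$.*

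*Proof.* Run the encoder on $x(a,a)$ up to the last layer. The *signature* of $a$ records the state $s_n$ and, for each last-layer head, the following data.

- If all weights from $s_n$ to $Q$ vanish, record this fact.
- Otherwise, record a state $s^*$ occurring in $Q$ that maximizes $z=\omega(s_n,s^*)$. For $0\le r\le m$, also record which interval of length $2^{-p-1}$, in a fixed partition of $[-n,n]$, contains $z^{-1}\sum_{j\in Q}\omega(s_n,s_j)v_r(s_j)$.

There are $2^{O(HW)}$ signatures. Suppose $a\ne a'$ have the same one, and compare $x(a,a)$ with $x(a',a)$. The states outside $Q$ agree, and so does $s_n$, whether or not $n\in Q$.

For a head of the first kind, the outputs at position $n$ are equal. For a head of the second kind, both denominators are at least $z$ and the sums differ by at most $2^{-p-1}z$. By (1), the outputs differ by at most $2^{-p}$.

Some perturbation therefore gives the two inputs the same final state at position $n$. So $x(a',a)$ is in the language, and by symmetry so is $x(a,a')$. This is a contradiction. Hence the $2^\ell$ signatures are distinct. ∎

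Call a family *split by $Q$* if the following hold.

- At each $i\in Q$, the token of $x(a,b)$ equals that of $x(a,0)$, and their first-layer outputs differ by at most $2^{-p-1}$ in each coordinate.
- At each $i\notin Q$, the same holds with $x(0,b)$ in place of $x(a,0)$.

**Corollary 5.** *If a two-layer encoder is correct on a split fooling family over four tokens, then $\ell=O(HW)$.*

*Proof.* Give position $i$ its first-layer output on $x(a,0)$ if $i\in Q$, and on $x(0,b)$ otherwise, rounded to the nearest multiple of $2^{-p}$. The total error is at most $2^{-p}$. There are at most $4n(2^{p+1}+1)^{Hm}=2^{O(W)}$ resulting states, so Lemma 4 applies. ∎

### B.2 Cells, sentinels and cancellation

In this subsection $n$ is sufficiently large, $H\le n$, and all weights belong to the first layer. Our inputs begin with `((`, followed by $M$ consecutive *cells* of ten positions each.

A cell has four *options*, each an initial state: one of its two holes (positions 4 and 7), holding either `(` or `)`. Every option occurs in one of the words

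- *blank*: `)()()()()(`
- *arch*: `()()()()()`

Both words preserve any stack whose top is `(`. A blank never raises the height, and an arch raises it by at most one.

A *query* $\sigma$ consists of a first-layer head and an initial state, so there are $4Hn$ queries over our four tokens. Write $\omega_\sigma(o)$ for the weight that $\sigma$ gives to an initial state $o$.

Very large scores could let one hole dominate an attention head. To prevent this, we fix some cells permanently to a blank or an arch, in the spirit of the random restrictions of Hahn (2020). These cells are *sentinels*, and the others are *free*. Let $z_\sigma$ be the largest weight that $\sigma$ gives to a token in a sentinel, or zero if there is none. A cell is *exposed* to $\sigma$ if one of its options has weight greater than $z_\sigma$.

**Lemma 6.** *The sentinels can be chosen so that at most $5L$ cells are exposed to each query, and at least a quarter of the cells are free in every interval of at least $\sqrt n$ cells.*

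*Proof.* Make each cell independently a blank sentinel, an arch sentinel or free, each with probability $1/3$. Fix $\sigma$ and order the cells by the weight of their heaviest option, largest first. Each cell is a sentinel containing its heaviest option with probability at least $1/3$. Only cells before the first such sentinel can be exposed.

More than $5L$ cells are thus exposed with probability at most $(2/3)^{5L}\le n^{-2.9}$, and there are at most $4n^2$ queries. By Hoeffding's inequality, the second property fails with probability at most $n^2e^{-\sqrt n/72}$. The total failure probability is less than 1. ∎

For the uniform case of Theorem 2 we make a different choice: *there are no sentinels, and $z_\sigma=1$.* All cells are free and none is exposed, so both conclusions of Lemma 6 hold.

In either setting we have the following property.

> **Stability.** If two inputs contain the sentinels, and each sum $S_r$ of $\sigma$ differs between them by at most $2^{-p-2}z_\sigma$, then the outputs of $\sigma$ differ by at most $2^{-p-1}$.

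With sentinels, either $z_\sigma=0$ and the sums agree, or both denominators are at least $z_\sigma>0$ and (1) applies. In the uniform setting, the denominators are integers that differ by less than 1. Either both vanish, or (1) applies with $z=1$.

For a cell $t$, let $g_{\sigma,r}(t)$ be the change in the sum $S_r$ of $\sigma$ when the bit in $t$ goes from 0 to 1. It is a signed sum of $\omega_\sigma(o)v_r(o)$ over the four options of $t$, and it does not depend on the template. If $t$ is not exposed to $\sigma$, then $|g_{\sigma,r}(t)|\le4z_\sigma$.

A *move* is a nonzero vector $\varepsilon$ with entries in $\{-1,0,1\}$, indexed by cells and supported on free cells. It is *invisible* to $\sigma$ if
$$|\langle\varepsilon,g_{\sigma,r}\rangle|\le2^{-L-2}z_\sigma\qquad(0\le r\le m).$$
We find moves by the pigeonhole argument of Siegel's lemma.

**Lemma 7.** *Let $X$ be a set of free cells, and let $g_1,\dots,g_R:X\to[-5,5]$. The subsets of $X$ fall into at most $2^{4LR}$ classes such that, within a class, the sums of each $g_j$ differ by at most $2^{-2L-3}$. If $|X|>4LR$, some move supported in $X$ has $|\langle\varepsilon,g_j\rangle|\le2^{-2L-3}$ for all $j$.*

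*Proof.* Every subset sum lies in $[-5n,5n]$. This range is covered by at most $10n\,2^{2L+3}+1\le2^{4L}$ intervals of length $2^{-2L-3}$. Classify subsets by the intervals containing their $R$ sums. If $|X|>4LR$, two distinct subsets share a class. Take the difference of their indicator vectors. ∎

### B.3 Moves that few queries can see

The next lemma is Clarkson's (1987) sampling argument. We give the proof because we need its dependence on the dimension.

**Lemma 8.** *There is an absolute constant $C$ with the following property. Take a finite multiset of points in $\mathbb R^d$, a list of $N\ge1$ affine functions, and $0<\rho<1$. Then there is a subset, containing at least a fraction*
$$\big(Cd^2\log(N+d)/\rho\big)^{-d}$$
*of the points, on which all but at most $\rho N$ of the functions have constant sign in $\{-,0,+\}$.*

*Proof.* Discard the constant functions; if none remains, we are done. Replace each remaining function $f$ by the two hyperplanes $f=\pm\delta$, where $\delta>0$ is smaller than every nonzero value of $|f|$ on the points. The sides on which a point lies then determine the sign of $f$ there.

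Add $d+1$ hyperplanes bounding a simplex with all the points in its interior. No point lies on a hyperplane, so we may perturb the hyperplanes into general position without changing any side. Their number is $N'\le2N+d+1$.

A *candidate* is the convex hull of at most $d+1$ vertices of this arrangement. There are at most $(N')^{d(d+1)}$ candidates. A hyperplane *cuts* a candidate if the candidate has points strictly on both sides of it. Draw
$$s=\big\lceil2\big(d(d+1)\ln N'+1\big)/\rho\big\rceil$$
of the non-bounding hyperplanes independently and uniformly. A candidate cut by more than $\rho N$ of those hyperplanes escapes the sample with probability at most $e^{-\rho s/2}<(N')^{-d(d+1)}$. We can therefore fix a sample that cuts every such candidate.

The sample divides the bounding simplex into polytopes. Choose a vertex $b(F)$ of each of their faces $F$. Every face of positive dimension is the union of the pyramids with apex $b(F)$ over its facets. By induction, each polytope is covered by the candidates $\operatorname{conv}(b(F_0),\dots,b(F_d))$, taken over its chains of faces $F_0\subset\dots\subset F_d$ with $\dim F_j=j$.

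In general position, at most $2^dd!$ chains start at any one vertex. The total number of chains is thus at most
$$\binom{s+d+1}{d}2^dd!\le\big(2(s+d+1)\big)^d.$$
The sample cuts none of the corresponding candidates, so each is cut by at most $\rho N$ non-bounding hyperplanes. Take the points in the most populated one. A function whose sign varies on them has a hyperplane that cuts this candidate. ∎

**Lemma 9.** *Suppose that $n$ is sufficiently large, the key rank is at most $\Delta$, and $n\ge W^{72\Delta}$. Every set $X$ of at least $n/W^4$ free cells supports a move that has at most $W^{4\Delta}$ nonzero entries and is invisible to all but at most $n/W^{10}$ queries.*

*Proof.* Since $W\ge\log n$, we may assume that $W$ exceeds any absolute constant. The hypothesis also gives $\Delta\le\log n\le W$. Put $K=2L+5$.

*Step 1: find a cluster.* Number the options of each cell $t$ as $o_1(t),\dots,o_4(t)$, in the same way for all cells. Represent $t$ by the point
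$$\big(\varphi(o_1(t)),\dots,\varphi(o_4(t))\big)\in\mathbb R^{4\Delta}.$$
For each query $\sigma$, with state $s$, and each $j\le4$, list the functions $A_r(s,o_j(t))$ for $1\le r\le m$. If $z_\sigma>0$, also list
$$u_{\sigma,j}(t)=A_0(s,o_j(t))-\ln z_\sigma\qquad\text{and}\qquad u_{\sigma,j}(t)+K.$$
All these functions are affine in the point representing $t$. Their number is $N\le16Hn(m+2)\le nW^2$.

Apply Lemma 8 with $d=4\Delta$ and $\rho=W^{-12}$. The expression in parentheses there is $O(W^{15})$, hence at most $W^{16}$. We obtain at least $n/W^{4+64\Delta}\ge W^{4\Delta}$ cells. Let $Y$ consist of exactly $W^{4\Delta}$ of them.

Call a query *quiet* if all its listed functions have constant sign on $Y$. At most $\rho N\le n/W^{10}$ queries are not quiet.

*Step 2: approximate the quiet queries.* Fix a quiet query $\sigma$ and an index $j$. The selector $\chi$ is constant on the options $o_j(t)$, $t\in Y$. If it is 0, all their weights vanish.

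Suppose it is 1. Since $|Y|>5L$, some cell of $Y$ is not exposed to $\sigma$. At that cell the weight is positive and at most $z_\sigma$. Hence $z_\sigma>0$, and by constancy of signs $u_{\sigma,j}\le0$ throughout $Y$.

In particular, if $z_\sigma=0$, all four weights vanish on $Y$, and every move supported in $Y$ is invisible to $\sigma$. If $z_\sigma>0$, the ratio $\omega_\sigma(o_j(t))/z_\sigma$ has one of three forms throughout $Y$:

- it is zero;
- it is $e^{u_{\sigma,j}(t)}$ with $u_{\sigma,j}(t)<-K$;
- it is $e^{u_{\sigma,j}(t)}$ with $-K\le u_{\sigma,j}(t)\le0$.

On $[-K,0]$, the Taylor polynomial of $e^u$ of degree $8K$ has error at most $K^{8K+1}/(8K+1)!\le(e/8)^{8K+1}\le e^{-K}$. In all three cases, then, the ratio is within $e^{-K}$ of a polynomial of degree at most $8K$ in $\varphi(o_j(t))$.

Let $\mathcal V\subseteq\mathbb R^Y$ be spanned by the functions $t\mapsto v_r(o_j(t))\,\mu(\varphi(o_j(t)))$. Here we range over all first-layer heads, all $0\le r\le m$, all $j\le4$, and all monomials $\mu$ of degree at most $8K$. This space does not depend on the query, and
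$$4L\dim\mathcal V\le16W(8K+1)^\Delta<W^{4\Delta}=|Y|.\tag{2}$$
For every quiet $\sigma$ with $z_\sigma>0$ and every $r$, the function $g_{\sigma,r}/z_\sigma$ is within $4e^{-K}$ on $Y$ of some $\tilde g_{\sigma,r}\in\mathcal V$. The values of $\tilde g_{\sigma,r}$ lie in $[-5,5]$.

*Step 3: cancel all of them at once.* From the finitely many $\tilde g_{\sigma,r}$, choose a basis of their span with the largest absolute determinant, in any fixed coordinates on that span. By Cramer's rule, every $\tilde g_{\sigma,r}$ is a combination of this basis with coefficients in $[-1,1]$. (This is the barycentric spanner of Awerbuch and Kleinberg, 2004.)

By (2), Lemma 7 applies to the basis and gives a move $\varepsilon$ supported in $Y$. The basis has at most $n$ elements, so for every quiet $\sigma$ with $z_\sigma>0$,
$$|\langle\varepsilon,g_{\sigma,r}\rangle|/z_\sigma\le n\,2^{-2L-3}+4ne^{-K}\le2^{-L-2}.$$
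The move is invisible to every quiet query. ∎

### B.4 Proof of Theorem 2

Suppose that $n$ is large and $n\ge W^{72\Delta}$. Put $\ell=W^3$. We construct a split fooling family with this $\ell$. Since $HW\le W^2$ and $W$ is large, this contradicts Corollary 5.

Take $M=\lfloor(n-4)/10\rfloor$ cells. After them, pad the word with copies of `)(` and end it with `))`. Fix the sentinels as in Section B.2, using none if the first layer is uniform.

Choose $2\ell$ disjoint intervals of $\lfloor M/(2\ell)\rfloor$ cells each. From left to right they are alternately *push zones* and *pop zones*, starting with a push zone. Each has at least $n/(21W^3)\ge\sqrt n$ cells, and hence at least $n/W^4$ free cells.

**Moves in the pop zones.** Apply Lemma 9 in each pop zone. Let $Q$ consist of

- the holes of the cells in the supports of these $\ell$ moves;
- every position that has a query to which one of these moves is not invisible.

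Then
$$|Q|\le W^3\big(2W^{4\Delta}+n/W^{10}\big)\le n/W^6.$$

**Moves in the push zones.** In each push zone, discard the cells that contain a position of $Q$. Also discard the cells exposed to any of the $4H|Q|$ queries at positions of $Q$. This removes at most $|Q|+20HL|Q|\le11W|Q|$ cells. Since $27W|Q|<n/W^4$, more than $16W|Q|$ free cells remain.

Apply Lemma 7 on these cells to the functions $g_{\sigma,r}/z_\sigma$, for all queries $\sigma$ at $Q$ with $z_\sigma>0$. There are $R\le4H(m+1)|Q|$ such functions, so $4LR\le16W|Q|$. If $z_\sigma=0$, then $g_{\sigma,r}$ already vanishes on these cells. We obtain, in each push zone, a move that is invisible to every query at $Q$ and whose cells contain no position of $Q$.

**The inputs.** In a push zone, call the *last* cell in the support of its move *active*. In a pop zone, call the *first* such cell active. Negating moves if necessary, assume that $\varepsilon_t=1$ at every active cell.

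Active cells receive the push or pop template, according to their zone. The other cells in the supports receive the idle template. All remaining free cells are blank.

A zone *encodes* a bit $\beta$ if its cells with $\varepsilon_t=1$ hold $\beta$ and its cells with $\varepsilon_t=-1$ hold $1-\beta$. Let $x(a,b)$ encode $b_j$ in the $j$-th push zone and $a_j$ in the $j$-th pop zone.

Between an active push and the next active pop there are only blanks and arches, which preserve the stack. Every idle cell is read at height 2. By the table in Section 2,
$$x(a,b)\in\text{Dyck-2}\iff a=b.$$
All heights lie in $[0,4]$, except inside arches, where they are at most 5. The uniform case has no arches. In both cases the family is fooling and the encoder is correct on it.

**The family is split.** Changing the bit encoded by a zone changes the sum $S_r$ of a query $\sigma$ by exactly $\pm\langle\varepsilon,g_{\sigma,r}\rangle$.

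At a position in $Q$, the token does not depend on $b$, and all push-zone moves are invisible to its queries. Replacing $b$ by $0$ thus changes each sum by at most
$$\ell\,2^{-L-2}z_\sigma\le2^{-p-2}z_\sigma.$$
At a position outside $Q$, the token does not depend on $a$, and all pop-zone moves are invisible to its queries. The same estimate holds when $a$ is replaced by $0$. By stability, the family is split by $Q$. ∎

### B.5 Proof of Theorem 3

Suppose $HW^2\le cn$ for a sufficiently small absolute constant $c>0$. Then $n$ is large and $H\le n$. Choose $\ell=\Theta(HW)$ larger than the bound in Corollary 5.

Take $M=\lfloor n/20\rfloor$ cells with sentinels from Lemma 6, and let $Q$ be the last $4\ell+2$ positions. For small $c$, these positions lie after the cells, and we fill the gap with copies of `)(`. Note that $W|Q|=O(cn)$.

Let $X$ be the set of free cells not exposed to any query at $Q$. Then $|X|\ge M/4-10W|Q|\ge n/200$. As in Section B.4, Lemma 7 divides the subsets of $X$ into at most $2^{16W|Q|}$ classes. Within a class, the subset sums of $g_{\sigma,r}$ differ by at most $2^{-2L-3}z_\sigma$ for every query $\sigma$ at $Q$. For small $c$, the largest class has at least $2^{|X|-16W|Q|}>n^\ell$ members.

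Sauer's (1972) lemma says that a family of more than $\sum_{j<\ell}\binom{|X|}{j}$ subsets of $X$ realizes all $2^\ell$ intersection patterns on some $\ell$ elements. Let $t_1<\dots<t_\ell$ be such cells for the largest class. For each $b$, choose a member whose pattern on these cells is $b$. Its indicator vector supplies the bits of all cells in $X$.

Give $t_1,\dots,t_\ell$ the template `)( (□ [( □( )(`. On any stack with top `(`, it pushes `(([(` for bit 0 and `[(((` for bit 1. The other cells of $X$ are idle, which preserves any such stack. The remaining free cells are blank.

In $Q$, for $j=\ell,\dots,1$, write `)]))` if $a_j=0$ and `)))]` if $a_j=1$, and finish with `))`. The resulting word $x(a,b)$ is in Dyck-2 exactly when $a=b$.

By causality, tokens and first-layer outputs outside $Q$ do not depend on $a$. In $Q$, the tokens do not depend on $b$, and by stability the outputs change by at most $2^{-p-1}$ when $b$ is replaced by $0$. The family is split, contradicting Corollary 5. ∎

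### B.6 The lower bounds of Theorem 1

A PTF program also recognizes the language, so it suffices to consider recognition. By Section 3.1, a fixed log-precision program has constant $H$ and $\Delta$, and has $W=O(\log n)$.

**Three layers.** Let $k\ge2$. On words over two bracket types with heights in $[0,5]$, membership in Dyck-$(k,D)$ agrees with membership in Dyck-2 whenever $D\ge5$. The same holds for heights in $[0,4]$ whenever $D\ge4$. Theorem 2 therefore excludes programs with at most two layers for $D\ge5$, and excludes pure ones for $D\ge4$.

**Two layers.** We give fooling families with $\ell=\Omega(n)$ in which each token depends on only one of $a$ and $b$. Lemma 4 then excludes a single layer, as in Bhattamishra et al. (2024).

For $k\ge2$, concatenate over $j$ an opener of type $a_j+1$ and a closer of type $b_j+1$. This word is in the language exactly when $a=b$.

For $k=1$ and $D\ge2$, start with `(` and end with `)`. In between, for each $j$, write `(` if $a_j=1$ and `)` otherwise, followed by `)` if $b_j=1$ and `(` otherwise. If $a=b$, the word is balanced and has depth at most 2. If $a\ne b$, one of $x(a,b)$ and $x(b,a)$ reaches height $-1$ at the first index where they differ.

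**One layer.** A program without aggregation sees only the last token and the length. It cannot distinguish `()` from `))`, so it does not recognize Dyck-$(1,1)$. ∎
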